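# Universal Gaussian Compounding of Rotated Amplitudes in the Spectral Bulk for Arbitrary Data with Independent Random Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate amplitudes of non-stationary systems are often analyzed in the eigenbasis of their sample covariance matrix. The resulting distributions are modeled by Gaussians averaged over their variance. We prove that this form needs no Gaussian input. Take any $T$ real vectors and multiply them by independent, identically distributed volatility factors with a fixed, sufficiently regular density. Then, for all but $o(T)$ eigenvalues of the uncentered sample covariance matrix in a window of fixed logarithmic width, the empirical distribution of the rotated amplitude is asymptotically a variance mixture of centered Gaussians. This is informative when the window contains of order $T$ eigenvalues. The mixture may include variance zero. No variance is lost in the limit if the vectors are independent and satisfy a small-ball condition and the window is fixed. The same mixture law holds, in windows of fixed width, for eigenvectors of any real symmetric matrix with such a random diagonal, and hence for the Anderson model on any graph. No delocalization or ergodicity is assumed. The analogous statement for complex Hermitian matrices is false.

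*Keywords:* non-stationarity, compounding, principal components, eigenvector statistics, random matrix theory

## 1. Introduction

Heavy-tailed distributions in finance, turbulence and wave propagation are commonly described by compounding, also called superstatistics [1]: a Gaussian is averaged over a distribution of variances. Schmitt et al. [2] and Guhr and Schell [3] derived such distributions from a random matrix model for fluctuating correlations. For the comparison with data, the amplitudes are rotated into the eigenbasis of the sample covariance or correlation matrix, normalized, and pooled. All four distributions obtained in Ref. [3] are compounded Gaussians, and the algebraic ones describe stock returns well [4]. In these derivations the Gaussian kernel is an assumption. This leaves open a question raised in Ref. [3], namely which features of non-stationary systems are universal.

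We have two aims. First, we show that in high dimension the rotation itself produces the Gaussian kernel. We keep one ingredient of the algebraic model of Ref. [3], a random scalar factor, drawn independently at each time. The data are otherwise arbitrary real vectors. They may be binary, periodic, or dependent in any way across positions and times. Whenever a spectral window of fixed logarithmic width contains of order $T$ eigenvalues, almost all of its rotated amplitudes are asymptotically compounded Gaussians. Second, we prove the corresponding law for wave functions of real Hamiltonians with independent site disorder of regular density, in any geometry.

Gaussian wave function statistics were proposed by Porter and Thomas [5] and by Berry [6]. For disordered wires, sigma model calculations give a Gaussian field times a slowly varying random envelope [7]. Rigorous results cover Wigner and sample covariance matrices [8–10], deformed Wigner and Rosenzweig–Porter matrices [11, 12], and Lévy matrices at small energies, where a nontrivial variance mixture appears [13]. These models contain of order $T^2$ independent random entries. We use $T$ random numbers on top of an arbitrary matrix.

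The work closest in spirit is that of Backhausz and Szegedy [14], extended by Dembo and McKenzie [15]. Using entropy inequalities on trees, they show that almost eigenvectors of random regular graphs are Gaussian, with variance zero allowed. Gaussian mixtures also arise when arbitrary data are projected on random directions [16, 17]. There the directions are independent of the data, whereas eigenvectors are determined by them. We know of no earlier result of this kind that is uniform over all underlying matrices.

In Sec. 2 we pose the problem and state the results. Sec. 3 collects the tools, and Sec. 4 contains the main derivation. In Sec. 5 we return to the data and discuss the assumptions. We conclude in Sec. 6. One trace estimate is proved in the Appendix.

## 2. Posing the Problem and Stating the Results

We fix the notation in Sec. 2.1 and the model in Sec. 2.2. The results and the strategy follow in Secs. 2.3 and 2.4.

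### 2.1. Compounded Gaussians

For $f,g\in\mathbb C^n$ we write
$$\langle f\rangle=\frac1n\sum_{s}f_s,\qquad \langle f,g\rangle=\langle fg\rangle,\qquad \|f\|=\langle|f|^2\rangle^{1/2}.$$
The norm is thus normalized, and $\langle f,g\rangle$ contains no complex conjugation. Products and functions of vectors are taken componentwise. In matrix formulae a vector stands for the corresponding diagonal matrix. The dagger denotes the transpose.

For real $f$, let $\mu[f]=n^{-1}\sum_s\delta_{f_s}$ be the empirical distribution of its components. Let $d(\mu,\nu)$ be the supremum of $\int g\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions with $|g|\le1$. This metrizes weak convergence.

The set $\mathcal G$ of *compounded Gaussians* consists of the laws of a standard normal variable times an independent nonnegative factor. It is convex and weakly closed, and it contains $\delta_0$. We put
$$\Delta(f)=\inf_{\nu\in\mathcal G}d(\mu[f],\nu)\le2 .$$
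This is a convex function of $\mu[f]$, and
$$|\Delta(f)-\Delta(g)|\le d(\mu[f],\mu[g])\le\|f-g\|,\qquad \Delta(cf)\le\max(1,|c|)\,\Delta(f).\tag{1}$$

A probability density $p$ is *regular* if it is absolutely continuous on $\mathbb R$ and $\int|p'|<\infty$. It is then bounded and continuous.

### 2.2. Rotated Amplitudes

Let $x(1),\dots,x(T)\in\mathbb R^K$ be arbitrary, and let $z_1,\dots,z_T>0$ be independent with density $p$. The amplitudes and their uncentered sample covariance matrix are
$$r(t)=\frac{x(t)}{\sqrt{z_t}},\qquad \Sigma=\frac1T\sum_{t=1}^T r(t)r(t)^\dagger .\tag{2}$$
For an eigenvalue $\Lambda_k>0$ of $\Sigma$ with Euclidean unit eigenvector $u_k$, the normalized rotated amplitude is the time series
$$\tilde r_k(t)=\frac{u_k\cdot r(t)}{\sqrt{\Lambda_k}} .$$
These series are orthonormal for $\langle\cdot,\cdot\rangle$, so $\sum_k\tilde r_k(t)^2\le T$. The *aggregated distribution* of a spectral window is the average of $\mu[\tilde r_k]$ over the eigenvalues in it.

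The algebraic amplitude distribution of Ref. [3] has the form (2). There $x(t)$ is Gaussian with the covariance of its epoch, and $z_t$ is $\chi^2$ distributed with $2l-K$ degrees of freedom. This density satisfies our assumptions for fixed $2l-K>2$, which is exactly the condition for finite covariances. With factors drawn independently in time, that model is therefore included for every ensemble of epoch covariances.

### 2.3. Results

**Theorem 1 (rotated amplitudes).** *Let $p$ be a regular density carried by $(0,\infty)$ with $\int z^2|p'(z)|\,\mathrm dz<\infty$, and let $c>1$.*

*(a) As $T\to\infty$, uniformly in $K$, in the vectors $x(t)$ and in $a>0$,*
$$\frac1T\,\mathbb E\sum_{k:\ a\le\Lambda_k\le ca}\Delta(\tilde r_k)\longrightarrow0 .$$

*(b) Let the $x(t)$ be random, mutually independent and independent of $z$. Suppose that $\mathbb P(|u\cdot x(t)|\le y)\le\omega(y)$ for all $t$ and all Euclidean unit vectors $u$, where $\omega$ is a fixed function with $\omega(y)\to0$ as $y\to0$. Then, for fixed $a>0$,*
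$$\lim_{B\to\infty}\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k:\ a\le\Lambda_k\le ca}\big\langle\tilde r_k^2\,1_{|\tilde r_k|>B}\big\rangle=0 .$$

Suppose the window contains at least a fixed multiple of $T$ eigenvalues. By (a) and convexity, the distance of the aggregated distribution from $\mathcal G$ tends to zero in probability. In the situation of (b), its limits moreover have variance exactly one.

**Theorem 2 (wave functions).** *Let $H=Q+V$, where $Q$ is a real symmetric $T\times T$ matrix and $V$ is diagonal with independent entries of regular density $p$. Let $\psi_k$ be real orthogonal eigenvectors with $\|\psi_k\|=1$ and eigenvalues $\lambda_k$. For fixed $c>0$, as $T\to\infty$ and uniformly in $Q$ and $a\in\mathbb R$,*
$$\frac1T\,\mathbb E\sum_{k:\ a\le\lambda_k\le a+c}\Delta(\psi_k)\longrightarrow0 .$$

For a wave function concentrated on $o(T)$ sites, $\mu[\psi_k]$ is close to $\delta_0$. Theorem 2 does not decide whether extended states exist. It says that, up to $o(T)$ exceptions, those which exist are compounded Gaussians.

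Theorems 1(a) and 2 follow from a statement about all approximate eigenvectors at one energy.

**Theorem 3 (approximate eigenvectors).** *Let $H$ be as in Theorem 2, let $b:\mathbb R\to\mathbb R$ be continuous, and let $C,\delta>0$. As $T\to\infty$, uniformly in $Q$,*
$$\mathbb P\big(\text{there is }v\in\mathbb R^T\text{ with }\|Hv\|\le C/T\text{ and }\Delta(b(V)v)>\delta\big)\longrightarrow0 .$$

### 2.4. Strategy

We take a nonlinear function of an approximate eigenvector and apply to it a spectral function of $H$ with small norm. The result is small, and so, after integration by parts, is its derivative with respect to one diagonal entry. This gives an identity between a symmetric kernel and a positive semidefinite one. Symmetry forces a two-point characteristic function to be rotation invariant, as in Maxwell's derivation of the Gaussian. Positivity then makes it a Laplace transform.

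The argument needs a local density of states that is nearly the same on all sites. We arrange this by sampling a bounded number of sites, sorting them into classes, and eliminating everything outside one class.

## 3. Methods

We collect facts on self-energies in Sec. 3.1, treat small shifts of the diagonal in Sec. 3.2, and give a criterion for membership in $\mathcal G$ in Sec. 3.3.

### 3.1. Self-Energies

Let $X=Q+V-\mathrm ia$, with $Q$ real symmetric and $a\ge0$ diagonal. Real energy shifts are counted as part of $Q$. All matrices that we invert are invertible almost surely. We define the self-energy $\Gamma_s$ and its Cayley transform $S_s$ by
$$(X^{-1})_{ss}=\frac1{V_s-\Gamma_s(X)},\qquad S_s(X)=\phi(\Gamma_s(X)),\qquad \phi(\gamma)=\frac{\gamma-\mathrm i}{\gamma+\mathrm i}.$$
By the Schur complement formula, $\Gamma_s$ does not depend on $V_s$ and $\operatorname{Im}\Gamma_s\ge0$. Hence $|S_s|\le1$. Averaging over $V_s$ alone gives
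$$\mathbb E\operatorname{Im}(X^{-1})_{ss}\le\pi\|p\|_\infty,\qquad \mathbb P\big(|(X^{-1})_{ss}|>y\big)\le2\|p\|_\infty/y .\tag{3}$$
As a function of $m=(X^{-1})_{ss}$, the quantity $S_s$ has derivative $2\mathrm i/((V_s+\mathrm i)m-1)^2$. Therefore, for two such matrices with the same $V_s$,
$$|S_s(X)-S_s(X')|\le2(1+V_s^2)\,\big|(X^{-1})_{ss}-(X'^{-1})_{ss}\big| .\tag{4}$$

For $H=Q+V$ of size $n$ and $h=nH$, Eq. (3) gives $\mathbb E\operatorname{tr}(h^2+y^2)^{-1}\le\pi\|p\|_\infty/y$. So $h$ has an eigenvalue in $[-y,y]$ with probability at most $2\pi\|p\|_\infty y$. If it has none, then $h^{-2}\le2(h^2+y^2)^{-1}$. It follows that
$$\operatorname{tr}(nH)^{-2}\ \text{ is tight, uniformly in } n \text{ and } Q .\tag{5}$$

### 3.2. Small Shifts

Combining analyticity with invariance under energy shifts is familiar from Aizenman and Warzel [18]. We need a version in which only some sites are shifted.

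**Lemma 1.** *Let $V\in\mathbb R^n$ have independent entries with regular density $q$. For fixed real $x$, the total variation distance between the laws of $V$ and $V-x/n$ tends to zero as $n\to\infty$.*

*Proof.* Put $q_\epsilon=q(\cdot+\epsilon)$. Then
$$\int(\sqrt{q_\epsilon}-\sqrt q)^2\le\int|q_\epsilon-q|\,\frac{|q_\epsilon-q|}{q_\epsilon+q}=o(|\epsilon|).$$
Indeed, $|q_\epsilon-q|/|\epsilon|\to|q'|$ in $L^1$. The fraction is at most one and tends to zero where $q>0$, while $q'=0$ almost everywhere on $\{q=0\}$. The squared Hellinger distance is subadditive for products, which proves the claim. ∎

**Lemma 2.** *Let $X=Q+V-\mathrm ia$, and let $A$ be a set of $n$ sites. Suppose that $a>0$ on $A$ and that the block of $X$ outside $A$ is invertible. Let the entries of $V$ on $A$ be independent with regular density $q$, and keep everything else fixed. For $s\in A$, $D>0$ and a constant $\sigma$ with $|\sigma|\le1$,*
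$$\mathbb E\sup_{0\le L\le D}\big|S_s(X-\mathrm iL1_A/n)-\sigma\big|^2\le C_0\,\mathbb E|S_s(X)-\sigma|^2+o(1).$$
*Here $C_0$ is an absolute constant. The error depends only on $q,D,n$ and vanishes as $n\to\infty$.*

*Proof.* The function $f(\zeta)=S_s(X-\zeta1_A/n)-\sigma$ is bounded by 2 and analytic on $\operatorname{Im}\zeta\ge0$. The Hardy–Littlewood maximal theorem [19] states that $\int\sup_{L>0}|F(x+\mathrm iL)|^2\mathrm dx\le C\int|F(x)|^2\mathrm dx$ for $F$ in the Hardy space $H^2$. Applied to $F(\zeta)=f(\zeta)/(D-\mathrm i\zeta)$, it yields
$$\int\sup_{0\le L\le D}|f(x+\mathrm iL)|^2\frac{\mathrm dx}{D^2+x^2}\le4C\int|f(x)|^2\frac{\mathrm dx}{D^2+x^2}.$$
Adding a real number $x$ to $\zeta$ amounts to replacing $V$ by $V-x/n$ on $A$, up to an error $2|x|/n$ in $S_s$. Take expectations, and use Lemma 1 and dominated convergence on both sides. ∎

### 3.3. A Criterion for Compounded Gaussians

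**Lemma 3.** *Let $\varphi$ be the characteristic function of a probability measure $\mu$. Let $\mathcal P:\mathbb R^2\to\mathbb C$ be continuous and symmetric, and let $\mathcal P(\alpha,-\beta)$ be a positive semidefinite kernel. If*
$$\varphi(\beta)+\frac1\beta\int_0^\alpha\mathcal P(u,\beta)\,\mathrm du=\varphi(\alpha)+\frac1\alpha\int_0^\beta\mathcal P(\alpha,u)\,\mathrm du\tag{6}$$
*whenever $\alpha\beta\ne0$, then $\mu\in\mathcal G$.*

*Proof.* The two sides together define a continuous function $\chi$ on $\mathbb R^2\setminus\{0\}$. Away from the axes, $\beta\,\partial_\alpha\chi=\mathcal P=\alpha\,\partial_\beta\chi$. Hence $\chi=F(\alpha^2+\beta^2)$ with $F\in C^1(0,\infty)$, and
$$\varphi(\beta)=F(\beta^2),\qquad \mathcal P(\alpha,-\beta)=-2\alpha\beta F'(\alpha^2+\beta^2).$$
Thus $-F'(u+u')$ is a positive semidefinite kernel on $(0,\infty)$.

By Widder's theorem [20, Chap. VI, §21], a continuous function with this property is the two-sided Laplace transform of a positive measure. So $-F'(u)=\int_{\mathbb R}\mathrm e^{-uy}\,\nu(\mathrm dy)$. Since $F$ is bounded, $\nu$ is carried by $y>0$, and
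$$\varphi(\beta)=F(\infty)+\int_0^\infty\mathrm e^{-y\beta^2}\,\frac{\nu(\mathrm dy)}y .$$
Finally $F(\infty)=\lim_{B\to\infty}(2B)^{-1}\int_{-B}^B\varphi=\mu(\{0\})\ge0$. ∎

## 4. Derivation of the Mixture Law

We treat a nearly constant local density of states in Sec. 4.1 and reduce the general case to it in Sec. 4.2. Theorem 3 follows in Sec. 4.3.

### 4.1. Nearly Constant Local Density of States

A *bump* is a probability density $q$ such that $\sqrt q$ is smooth and compactly supported. Let $U$ be a compact subset of the open upper half plane. The pair $(q,U)$ is *$\varepsilon$-flat* if there is $\rho>0$ with
$$|\operatorname{Im}(v-\gamma)^{-1}-\rho|\le\varepsilon\rho\qquad\text{for all }v\in\operatorname{supp}q,\ \gamma\in U .$$

**Proposition 4.** *For all $\delta\in(0,1)$ and $B>0$ there is $\varepsilon>0$ such that, for every $\varepsilon$-flat pair $(q,U)$, there is $\kappa\in(0,1)$ with the following property.*

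*Let $H=Q+V$ be real symmetric of any size $n$, with independent $V_s$ of density $q$. Let $w=H^{-1}\xi$ for a fixed $\xi\in\mathbb R^n$. Take any $J\ge1/\kappa$ and put*
$$\mathcal E_s=\{\Gamma_s(H-\mathrm iL/n)\in U\text{ for all }L\in[J,J\mathrm e^J]\}.$$
*If $n^{-1}\sum_s\mathbb P(\mathcal E_s^c)\le\kappa$, then $\mathbb P(\|w\|\le B,\ \Delta(w)>\delta)\le\delta$.*

*Proof.* Put $G=H^{-1}$, $h=nH$, $D=J\mathrm e^J$ and $\vartheta(u)=\min(1,(2-u)_+)$. We insert into all expectations a weight
$$\Theta=\theta(w)\,\vartheta(\operatorname{tr}h^{-2}/B_1).$$
Here $B_1>0$ is a constant, and $\theta:\mathbb R^n\to[0,1]$ is 2-Lipschitz for $\|\cdot\|$ and vanishes for $\|w\|\ge B+1$.

In Steps 1 and 2, the data $\varepsilon\le1$, $q$, $U$, $B$ and $B_1$ are fixed. The symbol $o(1)$ refers to $\kappa\to0$ and is uniform in $n,Q,\xi,J$ and $\theta$.

*Step 1: two kernels.* Define
$$\Phi_L=\frac{Lh}{h^2+L^2},\qquad \Pi_L=\frac{L^2}{h^2+L^2},\qquad m_s(L)=\big((H-\mathrm iL/n)^{-1}\big)_{ss}.$$
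A bar denotes the average over $L\in[J,D]$ with the probability measure $\mathrm dL/(JL)$. By the spectral theorem, for every vector $f$,
$$0\le\bar\Pi\le1,\qquad \|\bar\Phi\|_{\rm op}\le\frac\pi{2J},\qquad \overline{\|\Phi_Lf\|^2}\le\frac{\|f\|^2}{2J}.\tag{7}$$
The first kernel is $\bar\Pi$. The second is the entrywise product
$$\mathcal N_{ss'}=\bar\Phi_{ss'}\,G_{ss'} .$$
It is real and symmetric. Its row sums are $(\bar\Phi G)_{ss}=\overline{\operatorname{Im}m_s}$. In the Appendix we show that
$$|\langle f,\mathcal Ng\rangle|\le4\langle|f|^2\varpi\rangle^{1/2}\langle|g|^2\varpi\rangle^{1/2},\qquad \varpi_s=\frac1J\int_0^D\operatorname{Im}m_s(L)\,\frac{\mathrm dL}L .\tag{8}$$
Moreover,
$$\mathbb E\,\Theta\langle|\overline{\operatorname{Im}m}-\rho|\rangle\le\varepsilon\rho+o(1),\qquad \mathbb E\,\Theta\langle|\varpi-\rho|\rangle\le\varepsilon\rho+o(1).\tag{9}$$
For the first bound, use flatness on $\mathcal E_s$. Since $\mathcal E_s$ does not depend on $V_s$, Eq. (3) shows that the complements contribute at most $(\pi\|q\|_\infty+\rho)\kappa$. For the second bound, the range $L<1$ adds at most $\operatorname{tr}h^{-2}/J$ to $\langle\varpi\rangle$, which is at most $2B_1/J$ where $\Theta>0$. The range $1\le L\le J$ adds at most $\pi\|q\|_\infty(\ln J)/J$ in expectation.

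*Step 2: integration by parts.* Let $\partial_s=\partial/\partial V_s$, let $e_s$ be the $s$-th coordinate vector, and put
$$Z_s=G_{ss}^2+w_s^2+\|Ge_s\|^2,\qquad c_s=1_{\mathcal E_s}\,\vartheta(Z_s/B_2).$$
The average of $\|Ge_s\|^2$ over $s$ equals $\operatorname{tr}h^{-2}$. By Eq. (3) and Markov's inequality we can therefore fix $B_2$, independently of $\kappa$, such that
$$\mathbb E\,\Theta\langle1-c\rangle\le\varepsilon+\kappa .\tag{10}$$
From $\partial_sG=-Ge_se_s^\dagger G$ we get
$$\partial_sw=-w_sGe_s,\qquad \partial_sZ_s=-2G_{ss}Z_s,\qquad |\partial_s\operatorname{tr}h^{-2}|\le2\|h^{-1}\|_{\rm op}Z_s .\tag{11}$$

For real $\alpha,\beta\neq0$, define the vectors
$$f=\int_0^\alpha\mathrm e^{\mathrm iuw}\,\mathrm du,\qquad g=\mathrm e^{\mathrm i\beta w},\qquad y=\bar\Phi g .$$
Note that $\mathrm iwf=\mathrm e^{\mathrm i\alpha w}-1$. By Eq. (11), $\Theta c_sf_s$ is a bounded Lipschitz function of $V_s$, with constants depending only on $\alpha$ and the fixed data. It vanishes near the pole of $G$. Since $\int q'^2/q<\infty$ and $\|y\|\le\pi/(2J)$, integration by parts and the Cauchy–Schwarz inequality give
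$$\frac1n\sum_s\mathbb E\,\Theta c_sf_s\,\partial_sy_s=o(1).\tag{12}$$

We have $\Phi_L+\mathrm i\Pi_L=(L/n)(H-\mathrm iL/n)^{-1}$. The derivative $\partial_s$ multiplies row $s$ of this matrix by $-m_s(L)$. Consequently
$$\partial_sy_s=\overline{\operatorname{Im}m_s\,(\Pi_Lg)_s}-\overline{\operatorname{Re}m_s\,(\Phi_Lg)_s}-\mathrm i\beta\,w_s(\mathcal Ng)_s .\tag{13}$$
On $\mathcal E_s$, the numbers $|m_s(L)|$ are bounded in terms of $U$. By Eq. (7), the second term therefore contributes $o(1)$ to Eq. (12). In the first term, replacing $\operatorname{Im}m_s$ by $\rho$ costs at most $|\alpha|\varepsilon\rho$.

Next we remove the cutoff $c$. In the first term this costs $O(\sqrt\varepsilon\rho)+o(1)$ by Eq. (10). In the third term it costs the same by Eq. (8), because $|w_sf_s|\le2$ and, by Eqs. (9) and (10),
$$\mathbb E\,\Theta\langle(1-c)\varpi\rangle\le2\varepsilon\rho+o(1),\qquad \mathbb E\,\Theta\langle\varpi\rangle\le2\rho+o(1).$$
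We arrive at
$$\beta\,\mathbb E\,\Theta\langle\mathrm e^{\mathrm i\alpha w}-1,\mathcal N\mathrm e^{\mathrm i\beta w}\rangle=\rho\,\mathbb E\,\Theta\langle f,\bar\Pi g\rangle+O(\sqrt\varepsilon\rho)+o(1).$$

Put $\varphi(\beta)=\mathbb E\,\Theta\langle\mathrm e^{\mathrm i\beta w}\rangle$ and $\mathcal P(\alpha,\beta)=\mathbb E\,\Theta\langle\mathrm e^{\mathrm i\alpha w},\bar\Pi\mathrm e^{\mathrm i\beta w}\rangle$. Using the row sums of $\mathcal N$ and Eq. (9), we obtain
$$\varphi(\beta)+\frac1\beta\int_0^\alpha\mathcal P(u,\beta)\,\mathrm du=\frac1\rho\,\mathbb E\,\Theta\langle\mathrm e^{\mathrm i\alpha w},\mathcal N\mathrm e^{\mathrm i\beta w}\rangle+O(\sqrt\varepsilon)+o(1).\tag{14}$$
The constant in $O(\sqrt\varepsilon)$ depends only on $\alpha$ and $\beta$. Both errors are uniform on compact subsets of $\{\alpha\beta\ne0\}$. The main term on the right is symmetric in $\alpha$ and $\beta$. Hence Eq. (6) holds up to these errors.

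*Step 3: compactness.* Suppose the proposition fails for some $\delta$ and $B$. Then for each $j$ there is a $1/j$-flat pair with counterexamples for every $\kappa$. Using Eq. (5), choose $B_1$ for this pair so that $\mathbb P(\operatorname{tr}h^{-2}>B_1)\le\delta/2$ for all $n$ and $Q$. Then take a counterexample with $\kappa$ so small that the error $o(1)$ in Eq. (14) is below $1/j$ for $1/j\le|\alpha|,|\beta|\le j$.

The probability measures with second moment at most $B^2$ and distance at least $\delta$ from $\mathcal G$ form a compact set. Cover it by finitely many balls of radius $\delta/4$ centered in the set. Along a subsequence, there is one center $\mu_*$ for which the event
$$\{\|w\|\le B,\ \operatorname{tr}h^{-2}\le B_1,\ d(\mu[w],\mu_*)\le\delta/4\}$$
has probability bounded away from zero. Take
$$\theta(w)=\big(\delta/2-d(\mu[w],\mu_*)\big)_+\,\min\big(1,(B+1-\|w\|)_+\big).$$
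Then $\mathbb E\Theta$ is bounded away from zero as well.

The probability measures $\mathbb E\,\Theta\mu[w]/\mathbb E\Theta$ are tight and lie within $\delta/2$ of $\mu_*$. The functions $\mathcal P/\mathbb E\Theta$ are uniformly bounded and uniformly Lipschitz. They have the symmetry and positivity required in Lemma 3, because $\bar\Pi$ is real and positive semidefinite. Along a further subsequence both converge, and the limits satisfy Eq. (6). Lemma 3 now gives an element of $\mathcal G$ within $\delta/2$ of $\mu_*$, a contradiction. ∎

### 4.2. Arbitrary Matrices

**Proposition 5.** *Let $H$ be as in Theorem 2, and let $b$ be bounded and uniformly continuous. Let $\xi$ be independent of $V$, with independent centered Gaussian entries of variance $1/T$. Then $\mathbb E\,\Delta(b(V)H^{-1}\xi)\to0$ as $T\to\infty$, uniformly in $Q$.*

*Proof.* By Eq. (1) we may assume $|b|\le1$. It suffices to prove convergence along a subsequence of an arbitrary sequence of matrices $Q$ with $T\to\infty$.

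Let $A_0$ be a uniformly random set of $M$ sites, and let $s$ be uniform in $A_0$. Then $s$ is uniform among all sites. Write $S(\zeta)=S_s(H-\zeta/T)$. Pass to a subsequence along which
$$e(\ell)=\lim_T\mathbb E|S(\mathrm i\ell)|^2$$
exists for all positive integers $\ell$. We abbreviate $\operatorname{LIM}=\limsup_{M\to\infty}\limsup_{T\to\infty}$.

*Step 1: stable self-energies.* Let $\tau$ be an independent Cauchy variable whose width $Y$ is a positive integer, and put $H_\tau=H-\tau/T$. By the Poisson formula, the $\tau$-average of $S(\tau+\mathrm i\ell)$ is $S(\mathrm iY+\mathrm i\ell)$. With Lemma 1 this gives
$$\lim_T\mathbb E|S(\tau+\mathrm i\ell)-S(\mathrm iY+\mathrm i\ell)|^2=e(\ell)-e(Y+\ell).$$
So $e$ is nonincreasing, and the right-hand side tends to zero as $\ell\to\infty$, uniformly in $Y$. Cauchy's estimate gives $|S(\mathrm iY+\mathrm i\ell)-S(\mathrm iY)|\le\ell/Y$.

Obtain $H^0$ from $H$ by replacing the entries of $V$ on $A_0$ with independent copies. For the sites of $A_0$ define
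$$\sigma_s=S_s(H^0-\mathrm iY/T).$$
Replacing $V_s$ itself has no effect on $S_s$. We replace the other $M-1$ entries one at a time. Let $R$ and $R'$ be the resolvents before and after the replacement at $s'$. Then
$$R'_{ss}-R_{ss}=(V_{s'}-V'_{s'})R'_{ss'}R_{s's}.$$
The identity $\sum_{s'}|R_{ss'}|^2=(T/Y)\operatorname{Im}R_{ss}$ and Eq. (3) give $\mathbb E|R_{ss'}|^2\le2\pi\|p\|_\infty/Y$, and the same holds for $R'$. By Eq. (4), each replacement changes $S_s$ by an amount that tends to zero in probability as $Y\to\infty$, uniformly in $T$ and $Q$.

We can therefore fix $Y=Y(M)\ge M$ with $\mathbb E|S(\mathrm iY)-\sigma_s|^2\le1/M$. Altogether,
$$\lim_{\ell\to\infty}\operatorname{LIM}\,\mathbb E|S_s(H_\tau-\mathrm i\ell/T)-\sigma_s|^2=0 .\tag{15}$$

From now on let $w=H_\tau^{-1}\xi$. The $\xi$-average of $\|w\|^2$ is $\operatorname{tr}(TH_\tau)^{-2}$. By Eq. (5), both $\|w\|$ and the norm of the restriction $w_{A_0}$ are tight, uniformly in $M$ and $T$. Lemma 1, the uniform continuity of $b$, and convexity give, for every $M$,
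$$\limsup_T\mathbb E\,\Delta(b(V)H^{-1}\xi)\le\limsup_T\mathbb E\,\Delta\big((b(V)w)_{A_0}\big).\tag{16}$$
Fix $\delta\in(0,1)$. Choose $B$ with $\mathbb P(\|w_{A_0}\|^2>\delta B^2)\le\delta$ for all $M$ and $T$, and take $\varepsilon$ from Proposition 4.

*Step 2: sites of vanishing density.* We claim that there is $r_0<1$ with
$$\operatorname{LIM}\,\mathbb P(|\sigma_s|>r_0,\ |w_s|>\delta)\le\delta .\tag{17}$$
The $\xi$-average of $w_s^2$ is
$$T^{-1}(H_\tau^{-2})_{ss}\le\big(1+\operatorname{tr}(TH_\tau)^{-2}\big)\,\operatorname{Im}\big((H_\tau-\mathrm i/T)^{-1}\big)_{ss}.$$
The first factor on the right is tight. The $\tau$-average of the second is $\operatorname{Im}(V_s-\gamma)^{-1}$, where $\gamma=\Gamma_s(H-\mathrm i(Y+1)/T)$. Hence the ratio of $w_s^2$ to $\operatorname{Im}(V_s-\gamma)^{-1}$ is tight.

Now $\gamma$ is independent of $V_s$, and $\operatorname{LIM}\mathbb E|\phi(\gamma)-\sigma_s|^2=0$ by Step 1. Since $V_s$ has no atoms, $\operatorname{Im}(V_s-\gamma)^{-1}$ tends to zero in probability as $|\phi(\gamma)|\to1$. This proves Eq. (17).

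*Step 3: classes.* Choose a compact interval $I_0$ of $p$-measure at least $1-\delta/2$. By uniform continuity there is $\eta\in(0,(1-r_0)/4)$ with the following two properties.

- The function $b$ varies by at most $\delta/B$ on intervals of length $\eta$.
- The pair $(q,U)$ is $\varepsilon$-flat whenever $\operatorname{supp}q\subset I_0$ has diameter at most $\eta$ and $\phi(U)$ is a closed disk of radius $2\eta$ centered in $\{|\sigma|\le r_0\}$.

Since $p$ is continuous, it is a mixture of finitely many bumps with such supports and a remainder of weight at most $\delta$. We generate each $V_s$ by first drawing the label of its component. We also partition $\{|\sigma|\le r_0\}$ into finitely many cells of diameter at most $\eta$.

A *class* consists of all sites of $A_0$ with a given bump $q$ and with $\sigma_s$ in a given cell. We assign to it the set $U$ for which $\phi(U)$ is the closed disk of radius $2\eta$ about a point of that cell. Let $N$ be the number of possible classes. A class is *large* if it has at least $\delta M/N$ sites.

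The classes are determined by $A_0$, $H^0$ and the labels. Consider a class $A$ with $n$ sites. Condition on these data, on $\tau$ and $\xi$, and on $V$ outside $A$. The entries of $V$ on $A$ are then independent with density $q$, while the $\sigma_s$ are constants. Eliminating all other sites gives a real symmetric Schur complement $H_A=Q_A+V_A$ with
$$w_A=H_A^{-1}\xi_A',\qquad \Gamma_s(H_A-\mathrm iL/n)=\Gamma_s(H_\tau-\mathrm iL1_A/n).$$
Here $Q_A$ and $\xi_A'$ are fixed by the conditioning. This is the setting of Proposition 4.

*Step 4: the hypothesis of Proposition 4.* Let $A$ be the class of the random site $s$. A prime on $\mathbb E$ or $\mathbb P$ restricts to the event that $s$ lies in a large class. On this event $n\to\infty$ as $M\to\infty$. Lemma 2, applied conditionally, gives for every $J$
$$\operatorname{LIM}\mathbb E'|S_s(H_\tau-\mathrm i\ell/T-\mathrm iJ1_A/n)-\sigma_s|^2\le C_0\operatorname{LIM}\mathbb E|S_s(H_\tau-\mathrm i\ell/T)-\sigma_s|^2 .\tag{18}$$

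We now remove the term $\mathrm i\ell/T$ on the left. Put
$$R=(H_\tau-\mathrm iJ1_A/n)^{-1},\qquad R'=(H_\tau-\mathrm i\ell/T-\mathrm iJ1_A/n)^{-1}.$$
Both matrices are symmetric, and $R'-R=(\mathrm i\ell/T)R'R$. The resolvent identity gives $(J/n)\|R1_A\|_{\rm HS}^2\le\operatorname{Im}\operatorname{tr}R$, and likewise for $R'$. Therefore
$$\frac1n\sum_{s\in A}|R'_{ss}-R_{ss}|\le\frac{\ell}{2JT}\operatorname{Im}\operatorname{tr}(R+R').$$
The class does not depend on $\tau$. So the $\tau$-average of $T^{-1}\operatorname{Im}\operatorname{tr}R$ is at most
$$\frac1T\operatorname{Im}\operatorname{tr}(H-\mathrm iY/T-\mathrm iJ1_A/n)^{-1}\le\frac1T\operatorname{Im}\operatorname{tr}(H-\mathrm iY/T)^{-1}+2 .$$
For the last inequality, note that the two resolvents differ by a matrix of rank at most $M\le Y$ and norm at most $2T/Y$. The same bound holds for $R'$ with $Y+\ell$ in place of $Y$. By Eq. (3),
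$$\mathbb E'|R'_{ss}-R_{ss}|\le(\pi\|p\|_\infty+2)\,\ell/J .$$
Combine this with Eqs. (4), (15) and (18). Letting first $J\to\infty$ and then $\ell\to\infty$, we find
$$\lim_{J\to\infty}\operatorname{LIM}\mathbb E'|S_s(H_\tau-\mathrm iJ1_A/n)-\sigma_s|^2=0 .$$
Apply Lemma 2 once more, now with $X=H_\tau-\mathrm iJ1_A/n$ and $D=J\mathrm e^J$. Since $|S_s-\sigma_s|\le\eta$ implies $\Gamma_s\in U$, the events $\mathcal E_s$ belonging to $H_A$ satisfy
$$\lim_{J\to\infty}\operatorname{LIM}\mathbb P'(\mathcal E_s^c)=0 .$$

*Step 5: collecting the classes.* Let $\kappa$ be the smallest of the constants that Proposition 4 assigns to our $N$ pairs. Choose $J\ge1/\kappa$ with $\operatorname{LIM}\mathbb P'(\mathcal E_s^c)\le\kappa\delta$. In the limit $\operatorname{LIM}$, the random site $s$ is exceptional with the following probabilities.

| Exceptional event | Bound |
|---|---|
| $V_s$ carries the label of the remainder | $\delta$ |
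| The event in Eq. (17) occurs | $\delta$ |
| $s$ lies in a class that is not large | $\delta$ |
| Its class has $\lVert w_A\rVert>B$ | $2\delta$ |
| Its class is large but violates the hypothesis of Proposition 4 | $\delta$ |
| The hypothesis holds and $\lVert w_A\rVert\le B$, but $\Delta(w_A)>\delta$ | $\delta$ |

The fourth and fifth bounds follow from Markov's inequality, and the sixth is Proposition 4.

Regard the sites outside all classes as singletons. A singleton that is not exceptional has $|w_s|\le\delta$, so its distribution lies within $\delta$ of $\delta_0$. A class that is not exceptional has $\Delta((b(V)w)_A)\le2\delta$ by Eq. (1). By convexity and Eq. (16),
$$\limsup_T\mathbb E\,\Delta(b(V)H^{-1}\xi)\le2\cdot7\delta+2\delta .$$
Since $\delta$ was arbitrary, the proof is complete. ∎

### 4.3. Proof of Theorem 3

Making $b$ constant on the two half-lines outside a large interval changes $\Delta(b(V)v)$ by at most twice the fraction of sites with $V_s$ outside that interval. This holds for all $v$ at once. So we may assume that $b$ is bounded, uniformly continuous and not identically zero. By Eq. (5) we may also restrict to the event $\operatorname{tr}(TH)^{-2}\le B$, for a large constant $B$.

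Fix $V$ in this event, and suppose that a vector $v$ as in the theorem exists. Let $g$ be a standard Gaussian vector and $w=H^{-1}g/\sqrt T$. The set of $g$ with $\|w\|^2\le2B$ is symmetric and has probability at least $1/2$.

The set of $g$ with $\|w-\lambda v\|^2\le2B$ is its translate by $\lambda\sqrt T\,Hv$. For $\lambda>0$ this vector has Euclidean length at most $\lambda C$. Translating a symmetric set by $y$ multiplies its Gaussian measure by at least $\mathrm e^{-|y|^2/2}$, because $\cosh\ge1$.

Take $\lambda=2\sqrt{2B}\,\|b\|_\infty/\delta$. By Eq. (1), we then have $\Delta(b(V)w/\lambda)>\delta/2$ with conditional probability at least $\frac12\mathrm e^{-\lambda^2C^2/2}$. Hence the probability of such $V$ is at most
$$\frac4\delta\,\mathrm e^{\lambda^2C^2/2}\;\mathbb E\,\Delta(b(V)w/\lambda).$$
This tends to zero by Proposition 5. ∎

## 5. Consequences for the Analysis of Data

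We pass from one energy to a whole window in Sec. 5.1, prove conservation of the variance in Sec. 5.2, and examine the assumptions in Sec. 5.3.

### 5.1. Proof of Theorems 1(a) and 2

We need the estimates of Wegner [21] and Minami [22], in a multiplicative form. The argument is that of Ref. [23].

The assumptions of Theorem 1 imply $\mathbb Ez_t<\infty$ and $c_p=\sup_zzp(z)<\infty$. The constant $c_p$ bounds the density of $\ln z_t$. First order perturbation theory gives
$$-\frac{\partial\ln\Lambda_k}{\partial\ln z_t}=\frac{\tilde r_k(t)^2}T$$
for almost every $z_t$. By interlacing, the ranges swept out by different ordered eigenvalues as $z_t$ varies overlap only at endpoints. Averaging over $z_t$ alone therefore yields, for each Borel set $I\subset(0,\infty)$,
$$\mathbb E\sum_{\Lambda_k\in I}\frac{\tilde r_k(t)^2}T\le c_p\int_I\frac{\mathrm d\Lambda}\Lambda .\tag{19}$$

Let $N$ be the number of eigenvalues in $I=[E,E\mathrm e^{1/T}]$. Summing Eq. (19) over $t$ gives $\mathbb EN\le c_p$. Let $\Sigma^{(t)}$ be $\Sigma$ without its $t$-th term, and let $N^{(t)}$ be its count. It is independent of $z_t$, satisfies the same bound, and obeys $N-1\le N^{(t)}$. Hence
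$$\mathbb EN(N-1)\le\sum_t\mathbb E\Big[N^{(t)}\sum_{\Lambda_k\in I}\frac{\tilde r_k(t)^2}T\Big]\le c_p^2 .\tag{20}$$

Let $Q_{tt'}=x(t)\cdot x(t')/T$ and $v_k=\tilde r_k/\sqrt z$. The eigenvalue equation reads $Qv_k=\Lambda_kzv_k$. The matrix $H=z-Q/E$ has the form required in Theorem 3, with $V=z$. For $\Lambda_k\in I$,
$$\|Hv_k\|=|1-\Lambda_k/E|\,\|\sqrt z\,\tilde r_k\|\le\frac2T\,\|\sqrt z\,\tilde r_k\| .$$
Since $\sum_k\|\sqrt z\,\tilde r_k\|^2\le\sum_tz_t$, the expected total number of $k$ with $\|\sqrt z\,\tilde r_k\|>C$ is at most $T\,\mathbb Ez_1/C^2$.

Apply Theorem 3 with $b(z)=\sqrt{|z|}$. The probability that $I$ contains one of the remaining eigenvalues with $\Delta(\tilde r_k)>\delta$ is at most some $\pi_T$, which tends to zero uniformly in $E$ and the data. Cover $[a,ca]$ by $\lceil T\ln c\rceil$ such intervals. Eq. (20) and the Cauchy–Schwarz inequality give
$$\frac1T\,\mathbb E\sum_{a\le\Lambda_k\le ca}\Delta(\tilde r_k)\le\delta+\frac{2\,\mathbb Ez_1}{C^2}+2(1+\ln c)\sqrt{(c_p+c_p^2)\,\pi_T}\,.$$
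Let $T\to\infty$, and then $C\to\infty$ and $\delta\to0$. This proves Theorem 1(a).

For Theorem 2, use $\partial\lambda_k/\partial V_s=\psi_k(s)^2/T$. The same argument bounds $\mathbb EN^2$ by $\|p\|_\infty+\|p\|_\infty^2$ for intervals $[E,E+1/T]$. Here $N^{(s)}$ is the count for the matrix with row and column $s$ deleted. Then apply Theorem 3 to $H-E$ with $b=1$ and $C=1$. ∎

### 5.2. Proof of Theorem 1(b)

Fix $D,Z>0$. At most $(c-1)aT/D+1$ eigenvalues in the window are farther than $D/T$ from all other eigenvalues. Each contributes at most one to the sum in (b). The times with $z_t>Z$ contribute at most $\mathbb P(z_1>Z)$ to the normalized expectation.

Consider the remaining pairs $(k,t)$. By interlacing, $\Sigma^{(t)}$ has an eigenvalue within $D/T$ of $\Lambda_k$. Let $u'(\Lambda)$ be a Euclidean unit eigenvector of $\Sigma^{(t)}$ whose eigenvalue $\Lambda'$ is nearest to $\Lambda$. With $u'=u'(\Lambda_k)$,
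$$(\Lambda_k-\Lambda')\,u'\cdot u_k=\frac1T\,(u'\cdot r(t))\,(u_k\cdot r(t)).$$
Thus $|\tilde r_k(t)|>B$ implies $|u'(\Lambda_k)\cdot x(t)|\le y$, where $y=D\sqrt{Z/a}/B$.

Apply Eq. (19) to the set $\{\Lambda\in[a,ca]:|u'(\Lambda)\cdot x(t)|\le y\}$, which does not depend on $z_t$. For each fixed $\Lambda$, the vector $u'(\Lambda)$ is independent of $x(t)$. The normalized expectation in (b) is therefore at most
$$\frac{(c-1)a}D+\frac1T+\mathbb P(z_1>Z)+c_p\,(\ln c)\;\omega\big(D\sqrt{Z/a}/B\big).$$
Let $T$, then $B$, then $D$ and $Z$ tend to infinity. ∎

### 5.3. Role of the Assumptions

Some randomness is necessary. If all $z_t=1$, the rotated amplitudes can be any orthonormal family. The rows of a Hadamard matrix, for example, take only the values $\pm1$.

Real symmetry is necessary too. Let $P$ be the cyclic shift on $\mathbb C^T$, multiplied by a phase such that $1-P$ is invertible. Then $Q=\mathrm i(1+P)(1-P)^{-1}$ is Hermitian. With $\psi=(1-P)y$, the equation $(Q+V)\psi=\lambda\psi$ becomes
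$$(V-\lambda+\mathrm i)\,y=(V-\lambda-\mathrm i)\,Py .$$
So $|y_s|$ is constant in $s$, and
$$|\psi_s|^2=\frac{\text{const}}{1+(V_s-\lambda)^2}.$$
For compactly supported $p$, all components of all normalized eigenvectors are bounded above and away from zero. No mixture of complex Gaussians has this property. The spectrum of $Q$ approaches a Cauchy distribution, so a large fixed window contains a positive fraction of these eigenvectors.

Theorem 1 carries information only if the window contains of order $T$ eigenvalues, which requires $K$ to be at least of order $T$. Any preprocessing of the $x(t)$ that does not involve $z$ is allowed. Subtracting sample means of the $r(t)$, or dividing by their sample standard deviations, does involve $z$ and is not covered.

## 6. Conclusions

Independent volatility factors with a regular density suffice to make almost all rotated amplitudes in a densely populated spectral window compounded Gaussians, whatever the underlying real data. The same mechanism governs wave functions under real site disorder. In this regime, the compounded form of the distributions in Ref. [3] is a universal feature. It depends neither on Gaussian amplitudes within the epochs nor on a Wishart-type ensemble.

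For data analysis, this means that a compounded Gaussian shape of the aggregated distribution does not by itself discriminate between models. The model dependence lies in the distribution of the variance. Our argument does not determine that distribution, and it gives no rate of convergence. Both questions remain open, as does the regime $K\ll T$.

## Appendix. The Trace Estimate

We prove Eq. (8). For real $x\ne0$ let
$$W(x)=\frac1J\int_0^D\frac{\mathrm dL}{x^2+L^2}=\frac{\arctan(D/|x|)}{J|x|}.$$
Then $\varpi_s=nW(h)_{ss}$, so $\|W(h)^{1/2}f\|_{\rm HS}^2=\langle|f|^2\varpi\rangle$ for every diagonal matrix $f$. By the definition of $\mathcal N$,
$$\langle f,\mathcal Ng\rangle=\operatorname{tr}(f\,\bar\Phi\,g\,h^{-1}).$$
Split $h^{-1}=G_1+G_2$ into the spectral parts with $|h|\le D$ and $|h|>D$. We have $|\bar\Phi|\le J^{-1}\arctan(D/|h|)$. Also $\arctan u\le u$ for $u\ge0$, and $\arctan u\ge\frac\pi4\min(u,1)$. These give
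$$|G_1|\le\frac{4J}\pi W(h),\qquad G_2^2\le\frac{4J}{\pi D}W(h),\qquad \bar\Phi^2\le\frac DJW(h).$$
Together with Eq. (7), we obtain
$$|\operatorname{tr}(f\bar\Phi gG_1)|\le\big\||G_1|^{1/2}f\big\|_{\rm HS}\,\|\bar\Phi\|_{\rm op}\,\big\|g|G_1|^{1/2}\big\|_{\rm HS}\le2\,\langle|f|^2\varpi\rangle^{1/2}\langle|g|^2\varpi\rangle^{1/2},$$
$$|\operatorname{tr}(f\bar\Phi gG_2)|\le\|f\bar\Phi\|_{\rm HS}\,\|gG_2\|_{\rm HS}\le\frac2{\sqrt\pi}\,\langle|f|^2\varpi\rangle^{1/2}\langle|g|^2\varpi\rangle^{1/2}.$$
Adding the two bounds proves Eq. (8). ∎
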